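\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\newcommand{\one}{\mathbf{e}}
\newcommand{\mumin}{\underline{\mu}}
\newcommand{\mumax}{\overline{\mu}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{Markovian Supermarket Models with Input and Output Choices:
Doubly Logarithmic Growth, Generic Non-Uniqueness and Hidden Instability}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li asked about existence, uniqueness, stability and computation of the fixed
point in Markovian supermarket models. This paper studies these questions for
one mobile server with $n$ waiting lines. Poisson arrivals of rate $n\lambda$
join the shortest of $d\geq2$ sampled lines, and the server visits the longest
of $f\geq2$. The service rates are positive and are modulated by independent
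copies of a finite irreducible Markov chain, which neither choice observes. Two
rates $\lambda_-\leq\lambda_+$ govern the model. A mean-field fixed point
exists exactly when $\lambda<\lambda_+$, and it is always doubly exponential.
The minimal one has mean $\log_f\log(1/(\lambda_+-\lambda))+O(1)$ as
$\lambda\uparrow\lambda_+$. For almost every environment with at least two
phases, $\lambda_-<\lambda_+$. In that case there are infinitely many fixed
points at each rate strictly between the two, and the minimal one jumps
infinitely often. Moreover, for all large $n$ the stability boundary of the
$n$-line system lies between $\lambda_-$ and $\lambda_+$ and stays away from
both. For suitable two-phase environments and large $d$ and $f$, the existence
of a fixed point overestimates the capacity by an arbitrarily large factor.
\end{abstract}

\section{Introduction}

This paper studies supermarket models in which customers choose short lines and
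the server chooses long ones. Li \cite{Li} proposed a framework for such models,
built from a block-structured environment and from input and output choice
numbers. He named four open issues: existence, uniqueness, stability and
effective algorithms. We take his example of one mobile server and give each
line a Markovian environment. We show that fixed points are still
super-exponential and that the minimal one is easy to compute. Near capacity,
however, they are typically not unique, and their existence does not imply that
the system is stable.

Mean-field analysis replaces a large system by a differential equation and
reads performance from its fixed point. For the classical supermarket model,
Vvedenskaya, Dobrushin and Karpelevich \cite{VDK} and Mitzenmacher \cite{Mit}
found a unique, doubly exponential fixed point at each load $\rho<1$. Its mean
is of order $\log(1/(1-\rho))$. The same order holds for a broad family of
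dispatching rules (Hellemans and Van Houdt \cite{HV}), and under partial
pooling of the service (Tsitsiklis and Xu \cite{TX}).

Models with input choices and further structure were treated by Bramson, Lu and
Prabhakar \cite{BLP}, Li and Lui \cite{LL}, Van Houdt \cite{VH}, Agarwal and
Ramanan \cite{AR} and, with modulated servers, Kalimulina \cite{Kal}. Output
choices alone were treated by Alanyali and Dashouk \cite{AD} and by Dieker and
Suk \cite{DS}. On capacity, Bordenave, McDonald and Prouti\`ere \cite{BMP}
proved that mean-field analysis gives the asymptotic stability region of
slotted Aloha, and Andreis, Asselah and Dai Pra \cite{AAD} studied ergodicity
thresholds for interacting random walks and their mean-field limit. The closest
work in method is that of Stolyar \cite{Sto} on monotone redundancy systems
that do not conserve work. There, uniqueness of the fixed point is the key
hypothesis, and we borrow the device of a free system without boundary. The
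mechanism that destroys uniqueness in our model is known for lattice
reaction--diffusion equations as pinning; see Keener \cite{Kee} and, for a
genericity theorem, Hoffman and Mallet-Paret \cite{HM}. Our use of sub- and
supersolutions is in the spirit of Dancer and Hess \cite{DH}.

The paper makes three contributions, all for $d,f\geq2$, positive service rates
and an irreducible environment. The first is an existence theory. Fixed points
exist exactly below a rate $\lambda_+$, and the mean of the minimal one grows
only doubly logarithmically as $\lambda\uparrow\lambda_+$. The second concerns
uniqueness. For almost every environment with at least two phases, there is an
interval $(\lambda_-,\lambda_+)$ of rates with infinitely many fixed points. As
$d,f\to\infty$, it comes to contain every rate strictly between the harmonic
and arithmetic means of the service rates. The third concerns the finite
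system. Whenever this interval is nonempty, both of its ends give the wrong
capacity for large $n$, and the error at $\lambda_+$ can be an arbitrarily
large factor. Batch arrivals and batch services, which Li's framework also
allows, are not treated.

Section 2 describes the model. Section 3 studies a single line and introduces
barriers, our main tool. Sections 4, 5 and 6 prove the three contributions in
turn.

\section{A Markovian Supermarket Model with Input and Output Choices}

In this section, we describe the model and derive its equations.

There are $n$ waiting lines. Each has a phase in $\{1,\dots,m\}$, and the
phases are independent Markov chains with irreducible generator $G$ and
stationary vector $\gamma$. Let $\mu$ be a positive column vector with smallest
entry $\mumin$ and largest entry $\mumax$. Put $M=\mathrm{diag}(\mu)$, and let
$\one$ be a column of ones. Customers arrive as a Poisson process of rate
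$n\lambda$, and each joins the shortest of $d$ sampled lines. The server makes
visits at Poisson rate $n\mumax$, each to the longest of $f$ sampled lines. If
that line is nonempty and in phase $j$, a customer leaves with probability
$\mu_j/\mumax$. Samples are uniform with replacement, and ties are broken at
random. \emph{Throughout, $d,f\geq2$.}

A \emph{profile} is a nonincreasing sequence $\sigma:\mathbb{Z}\to[0,1]$. It is
\emph{proper} if its limits are $1$ and $0$. A law $x=(x_k)$ on levels and
phases, with row vectors $x_k$, has the profile $s_k=\sum_{l\geq k}x_l\one$. We
write $u_k=1-s_k$ and
\[
a_k(\sigma)=\sum_{i=0}^{d-1}\sigma_k^{i}\sigma_{k+1}^{d-1-i},\qquad
b_k(\sigma)=\sum_{i=0}^{f-1}(1-\sigma_k)^{i}(1-\sigma_{k+1})^{f-1-i}.
\]
Note that $a_k$ increases with $\sigma$ and $b_k$ decreases. If $\hat s$ is the
empirical profile of the $n$ lines, then by symmetry a line of length $k$ in
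phase $j$ gains a customer at rate $\lambda a_k(\hat s)$. If $k\geq1$, it loses
one at rate $\mu_jb_k(\hat s)$. The mean-field equation is therefore
\begin{equation}\label{ode}
\frac{d}{dt}x_k=x_kG+\lambda(a_{k-1}x_{k-1}-a_kx_k)
+(b_{k+1}x_{k+1}-1_{\{k\geq1\}}b_kx_k)M,\qquad k\geq0,
\end{equation}
where $x_{-1}=0$ and $a,b$ are evaluated at the profile of $x$. Its right side
is Lipschitz on probability laws in $\ell^1$. A \emph{fixed point} is a
stationary solution that is a probability law. A \emph{wave} is a probability
law that is stationary for the same equation on all levels $k\in\mathbb{Z}$,
with the indicator removed. A wave describes a large backlog that neither grows
nor drains. We identify fixed points and waves with their profiles.

Summing the stationary equations over the levels above $k$ gives
\begin{equation}\label{cut}
\Big(\sum_{l>k}x_l\Big)G+\lambda a_kx_k=b_{k+1}x_{k+1}M,
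\qquad\text{hence}\qquad \lambda a_kx_k\one=b_{k+1}x_{k+1}\mu .
\end{equation}
Since $a_kx_k\one=s_k^d-s_{k+1}^d$ and $b_kx_k\one=u_{k+1}^f-u_k^f$, a second
summation gives
\begin{equation}\label{flux}
\lambda s_k^d=\sum_{l>k}b_lx_l\mu
\in\big[\mumin(1-u_{k+1}^f),\ \mumax(1-u_{k+1}^f)\big].
\end{equation}
So a fixed point requires $\lambda\leq\mumax$, and a wave requires
\begin{equation}\label{total}
\lambda=\sum_lb_lx_l\mu\in[\mumin,\mumax].
\end{equation}
Summing from below instead shows that $\lambda(1-s_k^d)$ is comparable to
$u_{k+1}^f$ for a wave, and to $u_{k+1}^f-u_1^f$ for a fixed point. As
$u_1^f\leq u_k$ for $k\geq1$, we obtain
\begin{equation}\label{rec}
s_{k+1}\asymp s_k^d,\qquad u_k\asymp u_{k+1}^f
\end{equation}
for all $k$ (waves) or all $k\geq1$ (fixed points). Here $\asymp$ means that the
ratio lies between two positive constants, uniformly for $(\lambda,\mu)$ in a
compact set of positive values.

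\begin{Rem}
For $m=1$ this is the model of \cite[Section 5.1]{Li}. The service term used
there, $s_k^f-s_{k+1}^f$, is the probability that the \emph{shortest} sampled
line has length $k$. For the longest line it must be $u_{k+1}^f-u_k^f$. With
this correction, the transience reported there for $d<f$ and $\lambda<\mu$ does
not occur for large $n$, by (\ref{total}) and Theorem \ref{T5}.
\end{Rem}

\section{A Single Line and Its Barriers}

In this section, we freeze the profile and study the resulting
quasi-birth-and-death process. The letters $c,C$ denote positive constants that
may change, and $\|\cdot\|$ is the supremum norm.

A \emph{line in the field $\sigma$} is the chain on
$\mathbb{Z}\times\{1,\dots,m\}$ with up-rate $\lambda a_k(\sigma)$, down-rate
$\mu_jb_k(\sigma)$ and phase generator $G$. Its generator is denoted by $Q$,
and its finite invariant measures satisfy (\ref{cut}). We call $\sigma$
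\emph{confining}, or $K$-confining, if for some $K\geq1$
\[
\sigma_{-K}>\tfrac12>\sigma_K,\qquad 4\lambda a_K<\mumin b_K,\qquad
4\mumax b_{-K}<\lambda a_{-K}.
\]
These inequalities persist when $K$ is increased. Proper profiles are
confining. For confining $\sigma$, let $\Phi_\lambda(\sigma)$ be the stationary
profile of the line, and $\Phi^0_\lambda(\sigma)$ that of the line reflected at
level $0$. Waves and fixed points are the proper solutions of $s=\Phi(s)$ and
$s=\Phi^0(s)$, respectively.

\begin{Lem}\label{L1}
Two lines with a common phase can be kept in order if, at every level and time,
the upper one has the larger up-rate and the smaller down-rate. Hence $\Phi$
and $\Phi^0$ increase with $\sigma$ and $\lambda$, and $\Phi\leq\Phi^0$.
\end{Lem}

\begin{proof}
Let the lines move independently at different levels, and together as often as
possible at the same level.
\end{proof}

Put $V(k)=2^{|k|}$ and $\|x\|_V=\sum_{k,j}V(k)|x_{k,j}|$. Compact sets of
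parameters $(\lambda,G,\mu)$ are always taken within those allowed in
Section 2.

\begin{Lem}\label{L2}
For fixed $K$ and a compact set of parameters, the line in any $K$-confining
field has a unique stationary law $x$. Moreover $\|x\|_V\leq C$, and
$\|x'e^{tQ}-x\|_V\leq Ce^{-ct}\|x'\|_V$ for every initial law $x'$. Near a
confining profile, $\Phi$ extends to an analytic map of
$(\sigma,\lambda,G,\mu)$ into $\ell^\infty$, and
\begin{equation}\label{lip}
|\Phi(\sigma')_k-\Phi(\sigma'')_k|\leq C2^{-|k|}\|\sigma'-\sigma''\|.
\end{equation}
\end{Lem}

\begin{proof}
We have $a_k\geq2^{1-d}$ if $\sigma_k\geq\frac12$, and $b_k\geq2^{1-f}$
otherwise. Hence $QV\leq-cV+C$. Also, from any bounded set of levels, the line
is after unit time in phase $1$ at the last level with $\sigma_k\geq\frac12$,
with probability bounded below. Harris' theorem \cite{HaM} says that such drift
and minorization conditions give geometric convergence in $\|\cdot\|_V$, with
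constants depending only on those in the conditions. In this norm $Q$ is a
bounded operator, polynomial in $(\sigma,\lambda,G,\mu)$, and invertible on
measures of total mass zero. So the solution of $xQ=0$ with mass one is
analytic in this norm, which gives the remaining claims.
\end{proof}

We also need strict monotonicity. Fix $k$ and put
$h=\int_0^\infty(e^{tQ}1_{\{\text{level}\geq k\}}-\Phi(\sigma)_k)\,dt$. Then
$|h|\leq CV$ and $Qh=\Phi(\sigma)_k-1_{\{\text{level}\geq k\}}$. Put
$\varphi^k_{l,j}=h(l+1,j)-h(l,j)$. For two lines coupled as in Lemma \ref{L1}
and started at $(l,j)$ and $(l+1,j)$, this is the mean time during which only
the upper one is at level $k$ or above. Now take another line whose up-rates
are larger by $\Delta^+_l$ and whose down-rates are smaller by
$\mu_j\Delta^-_l$, with either sign allowed. Let it have a stationary law $x'$
with profile $s'$ and $\|x'\|_V<\infty$. Applying $x'$ to the difference of the
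generators acting on $h$ gives
\begin{equation}\label{pert}
s'_k-\Phi(\sigma)_k=\sum_{l,j}x'_{l,j}
\big(\Delta^+_l\varphi^k_{l,j}+\mu_j\Delta^-_l\varphi^k_{l-1,j}\big).
\end{equation}
If $0<\sigma<1$, all rates are positive, and hence so are all
$\varphi^k_{l,j}$. In this case (\ref{pert}) has three consequences:
\begin{itemize}
\item $g=\partial_\lambda\Phi$ is positive at every level;
\item $D=\partial_\sigma\Phi$ is a matrix with positive entries;
\item $\Phi(\sigma')<\Phi(\sigma)$ at every level if $\sigma'$ is confining,
$0<\sigma'\leq\sigma$ and $\sigma'\neq\sigma$.
\end{itemize}
By (\ref{rec}), every wave takes its values in $(0,1)$.

Given a compact set of parameters, fix $p_0\in(0,\frac14)$ such that
$4\lambda a_k<\mumin b_k$ whenever $\sigma_k\leq p_0$. Let $\kappa(\sigma)$ be
the last level with $\sigma_k>p_0$. The next lemma says that the lines cannot
split into distant groups.

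\begin{Lem}\label{L3}
Over a compact set of parameters, consider all fixed points $\sigma$, and all
stationary laws in confining fields $\sigma$ with $\Phi(\sigma)\geq\sigma$.
After a shift by $-\kappa(\sigma)$, these laws form a tight family.
\end{Lem}

\begin{proof}
Shift so that $\kappa=0$. Levels $k\geq0$ have mass at least $p_0$, and
(\ref{cut}) gives $x_{k+1}\one\leq x_k\one/4$ for $k\geq1$. So no mass escapes
upward. Take a sequence along which the parameters, fields and laws converge
pointwise. We may assume that the reflecting level, if there is one, tends to
$-\infty$. The limit $x$ is a finite invariant measure in the limiting field
$\sigma$. It has mass on the levels $k\geq0$, its phase marginal is a multiple
of $\gamma$, and
\[
\lambda\sum_ka_kx_k\one=\sum_kb_kx_k\mu .
\]
Let $p=\sigma_{-\infty}$. The display rules out $p\leq p_0$. Thus
$a_k\leq dp^{d-1}$, strictly for $k\geq0$, while $b_k\geq f(1-p)^{f-1}$. It
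follows that $\lambda dp^{d-1}>\gamma\mu\,f(1-p)^{f-1}$.

The same inequality holds for some $p'<p$. So the walk in the constant field
$p'$ has positive mean drift. For small $z>0$, the matrix
\[
G+\lambda dp'^{\,d-1}(e^{-z}-1)I+f(1-p')^{f-1}(e^z-1)M
\]
therefore has a negative Perron eigenvalue, with a right eigenvector $v>0$. Far
along the sequence, the fields exceed $p'$ below one fixed level. Hence
$U(k,j)=v_je^{-zk}$ satisfies $QU\leq-cU+C$ uniformly, and no mass escapes
downward.
\end{proof}

In particular, centered fixed points with $\kappa\to\infty$ have waves as
subsequential limits, and so do centered waves. The convergence of profiles is
uniform, because the limit is proper.

A confining profile $\sigma$ is an \emph{upper barrier} at $\lambda$ if
$\min(\Phi_\lambda(\sigma)+\eta,1)\leq\sigma$ for some $\eta>0$. It is a
\emph{lower barrier} if $(\Phi_\lambda(\sigma)-\eta)^+\geq\sigma$. We call
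$\eta$ the slack. An upper barrier equals $1$ at low levels and remains a
barrier at smaller rates. A lower barrier vanishes at high levels and remains a
barrier at larger rates. Barriers survive shifts and, by Lemma \ref{L2}, small
changes of the parameters.

Lemma \ref{L3} and the next two lemmas have mirror images, obtained by reversing
the levels and exchanging $\sigma$ with $1-\sigma$ and arrivals with services.
The proofs are the same, so we give one of each pair.

\begin{Lem}\label{L4}
Let profiles $\sigma^r$ converge uniformly to a proper profile, let
$\lambda_r\to\lambda>0$, and let $0<t_r\to0$. Suppose that
$\Phi_{\lambda_r}(\sigma^r)\leq\sigma^r+o(t_r)$ uniformly in the level. Suppose
also that for each $k$, either $\sigma^r_k=1$ for all $r$, or
\[
\liminf_r\ (\sigma^r_k-\Phi_{\lambda_r}(\sigma^r)_k)/t_r>0 .
\]
Then there is $\delta>0$ such that $\min(\sigma^r+\delta t_r,1)$ is an upper
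barrier at $\lambda_r$ for all large $r$.
\end{Lem}

\begin{proof}
By (\ref{lip}), raising the field by at most $\delta t_r$ raises $\Phi_k$ by at
most $C2^{-|k|}\delta t_r$. This is at most $\delta t_r/2$ outside a finite set
of levels that does not depend on $\delta$. On that set, either
$\sigma^r_k=1$ and there is nothing to prove, or the rise is smaller than the
assumed gap once $\delta$ is small. Take $\eta=\delta t_r/4$.
\end{proof}

\begin{Lem}\label{L5}
There is an upper barrier at $\lambda$ if there is (i) a wave at a larger rate,
or (ii) a fixed point at $\lambda$, or (iii) a proper $\sigma$ with
$0<\sigma<1$, $\Phi_\lambda(\sigma)\leq\sigma$ and
$\Phi_\lambda(\sigma)\neq\sigma$.
\end{Lem}

\begin{proof}
Let $s$ be the wave, the fixed point or $\Phi_\lambda(\sigma)$, respectively.
By (\ref{pert}), $\Phi_\lambda(s)_k<s_k$ whenever $s_k<1$. In case (ii) this
uses $\Delta^-_0=b_0>0$, together with $\varphi^k_{-1,j}>0$ for $k\geq0$, which
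holds because all up-rates are positive. Apply Lemma \ref{L4} with
$\sigma^r=s$.
\end{proof}

\section{Super-Exponential Solution and Heavy Traffic}

In this section, we decide when a fixed point exists, give an iteration that
computes the minimal one, and find its heavy-traffic behavior.

\begin{Thm}\label{T1}
The rates at which a wave exists form a nonempty compact interval
$[\lambda_-,\lambda_+]$, and the following hold.
\begin{enumerate}
\item[(a)] Fixed points and upper barriers exist exactly when
$\lambda<\lambda_+$. Lower barriers exist exactly when $\lambda>\lambda_-$.
\item[(b)] Every fixed point satisfies $s_k\asymp\omega^{d^k}$, $k\geq0$, for
some $\omega\in(0,1)$.
\item[(c)] For $\lambda<\lambda_+$ there is a minimal fixed point $s(\lambda)$.
It is the increasing limit of the iterates of $\Phi^0_\lambda$ from
$1_{\{k\leq0\}}$. It is also the limit of the solution of (\ref{ode}) started
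with empty lines and phase law $\gamma$.
\end{enumerate}
\end{Thm}

The $r$th iterate lives on the levels $0,\dots,r$, so each step solves a finite
block-tridiagonal linear system.

\begin{proof}
Shift an upper barrier $\sigma$ so that $\sigma_1=1$. Then $b_0=0$, so
$\Phi^0(\sigma)=\Phi(\sigma)\leq\sigma$. The iterates in (c) increase and stay
below the proper profile $\Phi(\sigma)$. They converge to a fixed point, which
is minimal because they also stay below every fixed point.

With Lemma \ref{L5}(ii), fixed points and upper barriers thus exist at the same
rates. These rates form an open interval $(0,\lambda_+)$ with
$\lambda_+\leq\mumax$. It is nonempty: for small $\lambda$, the profile equal
to $1$ for $k\leq0$ and to $\frac14$ for $k\geq1$ is an upper barrier. As
$\lambda\uparrow\lambda_+$ we have $\kappa(s(\lambda))\to\infty$, since
otherwise Lemma \ref{L3} would give a fixed point at $\lambda_+$. Hence there
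is a wave at $\lambda_+$. By Lemma \ref{L5}(i) there is none at a larger rate.
By (\ref{total}) and Lemma \ref{L3}, there is a smallest rate $\lambda_-$ with
a wave. By the mirror image of Lemma \ref{L5}(i), lower barriers exist at all
rates above $\lambda_-$.

If both barriers exist at a rate, shift them so that the lower lies below the
upper. Every profile between them is confining, and the iterates of $\Phi$ from
the lower one increase to a wave. So there are waves throughout
$[\lambda_-,\lambda_+]$. A lower barrier at a rate $\lambda\leq\lambda_-$ would
persist at a smaller rate and give a wave there, which is impossible. This
proves (a).

By (\ref{rec}), $\log s_{k+1}=d\log s_k+O(1)$, so
$\log s_k=d^k\log\omega+O(1)$ for some $\omega>0$. Since $s_k\to0$, we have
$\omega<1$. This proves (b).

Finally, construct the solution of (\ref{ode}) by Picard iteration from the
empty profile: run a reflected line in the time-dependent field given by the
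previous iterate. By Lemma \ref{L1} and induction, each iterate lies below
$s(\lambda)$, and its vectors $\sum_{l\geq k}x_l(t)$ increase with $t$. The
solution inherits both properties. So it converges to a fixed point, which must
be $s(\lambda)$.
\end{proof}

Let $q(\lambda)=\sum_{k\geq1}s_k(\lambda)$ be the mean queue length at the
minimal fixed point.

\begin{Thm}\label{T2}
As $\lambda\uparrow\lambda_+$,
\[
q(\lambda)=\log_f\log\frac1{\lambda_+-\lambda}+O(1).
\]
\end{Thm}

\begin{proof}
Put $\eps=\lambda_+-\lambda$ and $\kappa=\kappa(s(\lambda))$. By Lemma
\ref{L3}, $u_{\kappa-C}$ and $s_{\kappa+C}$ are uniformly small for a large
constant $C$. By (\ref{rec}), $u_{\kappa-C}$ is also bounded away from zero.
Iterating (\ref{rec}) in both directions gives
\[
q(\lambda)=\kappa+O(1),\qquad \log(1/u_1)\asymp f^\kappa .
\]
Likewise, a wave $w$ at $\lambda_+$ has $-\log(1-w_{-k})\asymp f^k$ for
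$k\geq0$.

\emph{Upper bound.} Along any sequence $\eps\to0$, apply Lemma \ref{L4} with
$\sigma^r=w$, rate $\lambda_+-\eps$ and $t_r=\eps$. Its hypothesis holds
because $g>0$. So $\min(w+\delta\eps,1)$ is an upper barrier. After an upward
shift by $\log_f\log(1/\eps)+O(1)$, it equals $1$ at level $1$ and therefore
lies above $s(\lambda)$. This bounds $\kappa$ from above.

\emph{Lower bound.} Use (\ref{pert}) to compare the reflected and unreflected
lines in the field $s=s(\lambda)$. Fix $k\in\mathbb{Z}$, and start the coupled
pair at levels $-1$ and $0$. With probability at least $c_kc^\kappa$, its first
$\kappa+k$ moves are up-steps of the upper line. Indeed,
$a_l\geq p_0^{d-1}$ for $l\leq\kappa$, and (\ref{rec}) bounds the remaining
rates from below. Hence $\varphi^{\kappa+k}_{-1,j}\geq c_kc^\kappa$. Since
$b_0x_0\one=u_1^f$, we get
\[
s_{\kappa+k}-\Phi_\lambda(s)_{\kappa+k}\geq c_kc^\kappa u_1^f\geq u_1^{f+1}
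\]
once $\kappa$ is large. Also $\Phi_\lambda(s)\leq s$ and
$\Phi_{\lambda_+}(s)\leq\Phi_\lambda(s)+O(\eps)$. Suppose that
$\eps=o(u_1^{f+1})$ along a sequence. Apply Lemma \ref{L4} to a convergent
subsequence of the centered profiles, with $t_r=u_1^{f+1}$. It gives an upper
barrier at $\lambda_+$, contrary to Theorem \ref{T1}. So $u_1^{f+1}=O(\eps)$,
and $f^\kappa\geq c\log(1/\eps)$.
\end{proof}

\section{Non-Uniqueness of the Fixed Point}

In this section, we describe the fixed points when $\lambda_-<\lambda_+$, and
then show that this is the typical case.

\begin{Thm}\label{T3}
For each $\lambda<\lambda_-$, the means of the fixed points are bounded. If
$\lambda_-<\lambda_+$, then the following hold.
\begin{enumerate}
\item[(a)] For each $\lambda\in(\lambda_-,\lambda_+)$ there is $K$ such that,
for every integer $L\geq0$, some fixed point has mean within $K$ of $L$.
\item[(b)] For some $\eta>0$, the function $q$ has infinitely many jumps of
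size at least $\eta$, and they accumulate at $\lambda_+$.
\end{enumerate}
\end{Thm}

\begin{proof}
Fixed points with unbounded means would give a wave at the same rate, which
proves the first claim.

For (a), take barriers $\sigma'\leq\sigma''$, lower and upper, with
$\sigma''_1=1$, and shift both up by $L$. The iterates of $\Phi^0$ from
$\sigma'$ increase to a fixed point between $\Phi(\sigma')$ and
$\Phi(\sigma'')$. These two profiles have means $L+O(1)$.

For (b), take a lower barrier $\sigma$ with slack $\eta$ at some
$\lambda_1<\lambda_+$. Given $\lambda_2\in[\lambda_1,\lambda_+)$, shift
$\sigma$ up until
\[
\psi(\lambda)=\inf\{s_k(\lambda)-\sigma_k:\sigma_k>0\}
\]
is negative at $\lambda_2$. The function $\psi$ is nondecreasing, and it is
positive near $\lambda_+$. On $[\lambda_2,\lambda_+)$ it takes no value in
$[0,\eta)$, because $s\geq\sigma$ implies $s=\Phi^0(s)\geq\Phi(\sigma)$. So
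$\psi$ jumps by at least $\eta$ in this interval. The increments of $q$ are at
least those of $\psi$.
\end{proof}

Let $A=\gamma\mu$ and $H=(\sum_j\gamma_j/\mu_j)^{-1}$ be the arithmetic and
harmonic means of the service rates. Let $\mathcal P$ be the connected open set
of pairs $(G,\mu)$ in which $\mu$ and all off-diagonal entries of $G$ are
positive, with these entries as coordinates.

\begin{Thm}\label{T4}
\begin{enumerate}
\item[(a)] For all $d,f,m\geq2$, we have $\lambda_-<\lambda_+$ on an open
subset of $\mathcal P$ whose complement has Lebesgue measure zero.
\item[(b)] For fixed $(G,\mu)$, $\limsup\lambda_-\leq H$ and
$\liminf\lambda_+\geq A$ as $\min(d,f)\to\infty$. The second bound is uniform
over all $G$ with the same $\gamma$.
\end{enumerate}
\end{Thm}

\begin{proof}[Proof of (a)]
Let $\mathcal E\subset\mathcal P$ be the set where $\lambda_-=\lambda_+$. It is
closed, because outside it both barriers exist at some rate, and barriers
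persist.

\emph{Step 1: on $\mathcal E$ there is exactly one wave $w^p$ with $w^p_0=p$,
for each $p\in(0,1)$.} At the rate $\lambda_-=\lambda_+$ there is no barrier.
By Lemma \ref{L5}(iii) and its mirror image, a proper $\sigma$ with
$0<\sigma<1$ is then a wave as soon as $\Phi(\sigma)\leq\sigma$ or
$\Phi(\sigma)\geq\sigma$. So the minimum of two waves is a wave. By strict
monotonicity, two waves that agree at one level are equal.

For existence, take shifts $w'\leq w''$ of a wave with $w'_0<p<w''_0$. Define
$\Psi(\sigma)_k$ to be $\max(\Phi(\sigma)_k,p)$ for $k<0$, $p$ for $k=0$, and
$\min(\Phi(\sigma)_k,p)$ for $k>0$. This increasing map preserves the set of
profiles between $w'$ and $w''$, so iteration gives $\sigma=\Psi(\sigma)$. If
$\Phi(\sigma)_0\leq p$ then $\Phi(\sigma)\leq\sigma$, and otherwise
$\Phi(\sigma)\geq\sigma$. In both cases $\sigma$ is a wave. By uniqueness and
Lemma \ref{L3}, $w^p$ is continuous in $p$.

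\emph{Step 2: either $\mathcal E$ is null or $\mathcal E=\mathcal P$.} Fix
$\vartheta_*\in\mathcal E$ and consider the equations
$\Phi_\lambda(\sigma)=\sigma$, $\sigma_0=p$. Their linearization at $w^p$ is
\[
(v,l)\mapsto(Dv-v+lg,\ v_0)\quad\text{on }\ell^\infty\times\mathbb{R}.
\]
By (\ref{lip}), $D$ is compact, so this map is invertible if it is injective.

Suppose that $(v,l)\neq0$ is in its kernel. Then $v_k\to0$ as $|k|\to\infty$.
If $l\neq0$, we may take $l>0$, and then $Dv<v$ at every level. If $l=0$, then
$D|v|\geq|v|$, strictly at level $0$, and replacing $v$ by $-D|v|$ again gives
$Dv<v$ at every level. Put $\sigma^r=w^p+t_rv1_{\{|k|\leq r\}}$. Since $w^p$ is
strictly decreasing, this is a profile if $t_r\to0$ fast enough. Now
$\sigma^r-\Phi(\sigma^r)=t_r(v-Dv)+o(t_r)$, so Lemma \ref{L4} gives a barrier.
This contradiction proves invertibility.

By (\ref{rec}) there is a compact interval $J\subset(0,1)$ such that every wave
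with parameters near $\vartheta_*$ has a shift with $w_0\in J$. The analytic
implicit function theorem gives a locally unique branch
$(\sigma(p,\vartheta),\lambda(p,\vartheta))$ for $p\in J$ and $\vartheta$ in a
ball $\mathcal U$ around $\vartheta_*$. If $\mathcal U$ is small, every wave
with $w_0\in J$ lies on this branch. Otherwise Lemma \ref{L3} would give waves
off the branch that converge to some $w^p$. With Step 1, it follows that
$\vartheta\in\mathcal U$ lies in $\mathcal E$ exactly when
$\partial_p\lambda(p,\vartheta)=0$ for all $p\in J$. Being the zero set of
analytic functions, $\mathcal E\cap\mathcal U$ is null or equals $\mathcal U$.
So the interior of $\mathcal E$ is closed in $\mathcal P$, and the claim
follows.

\emph{Step 3: $\mathcal E\neq\mathcal P$.} Suppose that
$\mathcal E=\mathcal P$. Fix $\beta>0$ and a positive $z\neq1$. Take $\mu_1=1$
and $G_{11}=-\delta$, and take $\mu_j=1/z$ and $G_{j1}=\beta$ for $j\geq2$. Let
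$\delta\to0$. By (\ref{flux}) and (\ref{total}), $\lambda\to1$ and $w^p$
converges to the solution of
\begin{equation}\label{orbit}
s_k^d+(1-s_{k+1})^f=1,\qquad s_0=p .
\end{equation}
This profile is proper, since $s_{k+1}\leq s_k^d$, so the convergence is
uniform. For the rest of this step, put $x_k=s_k-s_{k+1}$, evaluate $a,b$ at
$s$, and let $Q_z$ be the birth--death generator with rates $a_k$ and $b_k/z$.

Let $x^\delta$ be the level measure of the wave restricted to the phases
$j\geq2$. Its balance equation gives $x^\delta/\delta\to x(\beta-Q_z)^{-1}$ in
$\ell^1$. So (\ref{total}) gives
\[
(\lambda-1)/\delta\to(1/z-1)\,x(\beta-Q_z)^{-1}b .
\]
The left side does not depend on $p$. Hence $x(\beta-Q_z)^{-1}b$ does not
depend on $p$, for any $\beta$ and $z$. We show that this is false.

\emph{The case $d=f=2$.} Expanding in $1/\beta$ shows that $xQ_zb$ does not
depend on $p$. We have $x_{k+1}b_{k+1}=x_ka_k$, $a_k+b_k=2$ and
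$3x_kb_k^2=4(u_{k+1}^3-u_k^3)-x_k^3$. Therefore
\[
\frac{xQ_zb}{1-1/z}=\sum_kx_kb_k(b_k-a_k)=\frac23-\frac23\sum_kx_k^3 .
\]
The solutions of (\ref{orbit}) with $p=1/2$ and $p=1/\sqrt2$ give symmetric
laws. Their values $s_0,\dots,s_3$, to six places, are
\[
0.5,\ 0.133975,\ 0.009015,\ 0.000041\quad\text{and}\quad
0.707107,\ 0.292893,\ 0.043855,\ 0.000962 .
\]
In the first case $\sum x_k^3=2\sum_{k\geq0}x_k^3<0.1020$. In the second,
$\sum x_k^3=x_0^3+2\sum_{k\geq1}x_k^3>0.1021$. The terms with $k\geq3$ total at
most $2s_3^3<10^{-8}$. This is a contradiction.

\emph{The case $d\geq3$.} Let $y_k\propto x_kz^k$ be the stationary law of
$Q_z$, with expectation $E_y$. Letting $\beta\to0$ shows that $E_yb=zE_ya$ does
not depend on $p$. Put $\xi_k=z^{1/(d-1)}s_k$. Since
$s_k\leq f-b_k\leq f^2s_k$, the values of $E_y\xi$ for two choices of $p$
differ by a factor of at most $f^2$. Also $E_y\xi^{d-1}\leq zE_ya\leq f$. Now
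let $z\to\infty$.

First choose $p$ so that $\xi_0=R>1$. Then $\xi_1\to0$, so
$E_y\xi\leq f/R+o(1)$. Next choose $p$ so that $\xi_0=1$. Then
$\xi_{-1}\to\infty$, so the negative levels have mass $o(1)$. For $k\geq0$ and
large $z$ we have $y_{k+1}/y_k=za_k/b_{k+1}\leq d\xi_k^{d-1}$. Hence
$E_y\xi\geq y_0\geq1/(d+1)-o(1)$. Taking $R>(d+1)f^3$ gives a contradiction.

\emph{The case $f\geq3$.} The substitution $s_k\mapsto1-s_{1-k}$ in
(\ref{orbit}) exchanges $d$ with $f$, $a$ with $b$, and $z$ with $1/z$. So the
previous argument applies to $E_ya$.
\end{proof}

\begin{proof}[Proof of (b)]
In both constructions we fix a small $\delta$ and then take $d$ and $f$ large.
Both fields are then confining. Let $x$ be the stationary law in the field, and
let $s$ be its profile.

Let $\lambda<A$. Put $\sigma_k=1$ for $k<0$, $\sigma_0=1-\delta$, and
$\sigma_k=\delta/f$ for $k>0$. Summing (\ref{cut}) over $k\geq0$ gives
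$\mumin f(1-\delta)s_1\leq\lambda d(1-\delta)^{d-1}$, so $s_1<\delta/f$. If
$s_0\geq1-\delta$, then $a_{-1}\leq1/\delta$ gives
\[
\lambda\geq\lambda a_{-1}x_{-1}\one=b_0x_0\mu\geq(1-\delta)(A-2\delta\mumax),
\]
which is false for small $\delta$. So $\sigma$ is an upper barrier. Here $G$
entered only through $\gamma$.

Let $\lambda>H$. Put $\sigma_k=1-\delta/d$ for $k<0$, $\sigma_0=\delta$, and
$\sigma_k=0$ for $k>0$. Summing (\ref{cut}) over $k\leq-2$ gives
$1-s_{-1}<\delta/d$ in the same way. Suppose that $s_0\leq\delta$. Multiply the
vector equation in (\ref{cut}) at $k=-1$ by $M^{-1}\one$. Since
$b_0\leq1/\delta$ and $a_{-1}\geq1-\delta$, we get
\[
1\geq b_0x_0\one\geq\lambda/H-O(\delta),
\]
which is false for small $\delta$. So $\sigma$ is a lower barrier.
\end{proof}

\begin{Rem}
The interval needs both modulation and output choices. If $\mu$ is constant, or
if one sets $f=1$, then (\ref{total}) forces $\lambda=A$ for every wave. For
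small $d$ and $f$ we have no lower bound on the length of the interval, and the
numbers in Step 3 suggest that it can be very short.
\end{Rem}

\section{The Stability Region of the Finite System}

In this section, we return to $n$ lines. The mean-field equation offers two
candidates for the capacity. One is $\lambda_+$, where fixed points cease to
exist. The other is $\lambda_-$, where arbitrarily large backlogs can first
persist. When they differ, neither is correct.

\begin{Thm}\label{T5}
\begin{enumerate}
\item[(a)] For each $\lambda<\lambda_-$, the $n$-line system is positive
recurrent for all large $n$. For each $\lambda>\lambda_+$, it is transient for
all large $n$.
\item[(b)] If $\lambda_-<\lambda_+$, there are $\eps>0$ and $n_0$ such that, for
all $n\geq n_0$, the system is positive recurrent for
$\lambda\leq\lambda_-+\eps$ and transient for $\lambda\geq\lambda_+-\eps$.
\end{enumerate}
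\end{Thm}

\begin{Thm}\label{T6}
For every $\lambda\in(0,1)$ there are $d$, $f$ and a two-phase environment with
$\lambda_+>1$ such that, at rate $\lambda$, the $n$-line system is transient for
all large $n$.
\end{Thm}

The idea is that near $\lambda_+$ the lines slip down together only at a rate
$e^{-cn}$, while they climb together at a rate at least $e^{-\theta n}$ with
$\theta<c$.

\subsection{Comparison with independent lines}

Let $X$ be the \emph{free system}, which has the same rules but levels in
$\mathbb{Z}$ and no reflection. Give each line an up-clock of rate $\lambda d$
and a down-clock of rate $\mumax f$, with uniform marks that thin the rings to
the current rates. Since $a_k$ increases with the profile and $b_k$ decreases,
this construction preserves the coordinatewise order. It also shows that $X$
increases with $\lambda$ and lies below the original system.

Let $Y$ consist of $n$ independent lines in a field $\sigma$ that vanishes at
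high levels, with arrival rate at most $\lambda$. Give $Y$ the clocks and phases
of $X$, and let $Y(0)\leq X(0)$. Let $\zeta$ be the first time at which
$\hat s(Y)\geq\sigma$ fails. Then $X\geq Y$ on $[0,\zeta]$.

Let $B_t$ be the event that $\hat s_k(Y(t))<\sigma_k+1/n$ for some $k$ with
$\sigma_k>0$. A failure can occur only at time $0$ or by a jump from such a
state, so
\begin{equation}\label{slip0}
P(\zeta\leq t)\leq P(B_0)+Cn\int_0^tP(B_r)\,dr .
\end{equation}
Suppose that $E\hat s_k(Y(r))\geq\sigma_k+\eta$ whenever $\sigma_k>0$ and
$r\leq t$. Divide these levels into finitely many intervals on which $\sigma$
varies by at most $\eta/4$, and apply Hoeffding's inequality at the top level
of each. For some $c=c(\eta)>0$ and all large $n$, this gives
\begin{equation}\label{slip}
P(\zeta\leq t)\leq(1+t)e^{-cn}.
\end{equation}
We measure low lines by $W(y)=n^{-1}\sum_i2^{-y_i}$.

\begin{Lem}\label{L6}
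Let $\sigma$ be a lower barrier at the arrival rate of $Y$, and let $R>0$. After
a sufficiently large downward shift of $\sigma$, (\ref{slip}) holds for all
$t$, from every initial state with $W\leq R$ and any phases.
\end{Lem}

\begin{proof}
Let $\eta$ be the slack. A stationary line in the field $\sigma$ never exceeds
some top level. All but a fraction $\eta/6$ of the lines start above a level
$-R_1$. With probability at least $1-\eta/6$, a phase couples with a stationary
one by a time $T_0$. With probability at least $1-\eta/6$, a line falls by less
than $R_2$ in that time. Shift the top level below $-R_1-R_2$. Apart from these
exceptions, each line stays above a stationary line forever, by Lemma \ref{L1}.
So $E\hat s(Y(t))\geq\Phi(\sigma)-\eta/2$ for all $t$.
\end{proof}

\subsection{Climbing and escaping}

\begin{Lem}\label{L7}
Let $\lambda_0\geq\lambda_+$ and $\lambda_0>\lambda_-$. For all $R,\theta>0$
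there are $T\geq1$ and $\eps>0$ such that, for large $n$, for
$\lambda\geq\lambda_0-\eps$, and from every state with $W\leq R$,
\[
P\big(\min_iX_i(T)\geq1\big)\geq e^{-\theta n}.
\]
\end{Lem}

\begin{proof}
By monotonicity we may take $\lambda=\lambda_0-\eps$ and, after increasing $R$
by one, $X(0)\leq0$. Fix a small $\beta\in(0,\frac12)$.

\emph{Step 1: a ladder of fields.} Let $\sigma^0$ be a lower barrier at
$\lambda_0$, shifted as in Lemma \ref{L6}. Put $\lambda'=\lambda_0+\eps$,
$\eta=\eps^{3/2}$ and
\[
\sigma^{i+1}=(\Phi_{\lambda'}(\sigma^i)-\eta)^+ .
\]
For small $\eps$ these fields increase, and
$\Phi_{\lambda'}(\sigma^i)\geq\sigma^i$. For a large level $L$, let $N$ be the
first index with $\sigma^N_L>p_0$. The stationary law in $\sigma^N$ dominates
that in $\sigma^0$, for which $2^{-k}$ is integrable. By Lemma \ref{L3} we can
therefore fix $L$, independently of $\eps$, so that $2^{-k}$ has mean at most
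$\beta/8$ under the former law. The fields with $i\leq N$ are $K$-confining for
one $K$ independent of $\eps$. For $i=N$ this uses the geometric decay of
$\Phi_{\lambda'}(\sigma^{N-1})$ above $L$.

We claim that $\|\sigma^{i+1}-\sigma^i\|>\eta$ for all $i<N$ when $\eps$ is
small. Otherwise, along a sequence $\eps\to0$, there are $K$-confining fields
$\sigma$ with $\|\Phi_{\lambda'}(\sigma)-\sigma\|\leq2\eta$. By Lemma \ref{L2},
a subsequence converges uniformly to a wave at $\lambda_0$, and along it
\[
\Phi_{\lambda_0}(\sigma)=\sigma-\eps g+o(\eps).
\]
Lemma \ref{L4} then gives an upper barrier at $\lambda_0\geq\lambda_+$, which is
impossible. Now
$\sigma^{i+1}-\sigma^i\leq\Phi_{\lambda'}(\sigma^i)-\Phi_{\lambda'}(\sigma^{i-1})$.
So the stationary mean level rises by more than $\eta$ from $\sigma^{i-1}$ to
$\sigma^i$, for $1\leq i<N$. These means are bounded, and hence $N=O(1/\eta)$.

\emph{Step 2: climbing at rate $\lambda'$.} Run $X$ and $Y$ at rate $\lambda'$
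from the same state. Let $Y$ use the fields $\sigma^0,\dots,\sigma^N$ in turn,
each for a time $C\log(1/\eta)$. By Lemma \ref{L2}, each stage ends with the
average law of the lines within $\eta/2$ of the stationary law in
$\|\cdot\|_V$. By Lemma \ref{L1},
$E\hat s(Y)\geq\Phi_{\lambda'}(\sigma^{i-1})-\eta/2$ throughout stage $i\geq1$.
So (\ref{slip}) applies in these stages, and Lemma \ref{L6} covers stage $0$.
Thus $X\geq Y$ at the final time $T_1$, with probability tending to one as
$n\to\infty$. Since $EW(Y(T_1))\leq\beta/4$, the event $W(X(T_1))\leq\beta$ has
probability at least $\frac12$.

\emph{Step 3: returning to rate $\lambda$.} The likelihood ratio of the two
Poisson arrival streams on $[0,T_1]$ has second moment
$\exp(4n\eps^2T_1/\lambda)$. By the Cauchy--Schwarz inequality, the same event
has probability at least $\frac14\exp(-4n\eps^2T_1/\lambda)$ at rate $\lambda$.
Note that $\eps^2T_1=O(\eps^{1/2}\log(1/\eps))\to0$.

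\emph{Step 4: lifting the last lines.} During one more unit of time, ask each
line that starts at a level $y\geq1$ to have fewer than $y$ down-rings. At least
half of the lines then stay at level $1$ or above, so $a_k\geq2^{1-d}$ for
$k\leq0$. Ask each line that starts at $y\leq0$ to have no down-ring, and at
least $1-y$ up-rings whose marks are accepted at rate $\lambda2^{1-d}$. These
events are independent. Each has probability at least $\exp(-C2^{-y})$, where
$C$ does not depend on $\beta$ or $\eps$. So all lines end at level $1$ or
above with probability at least $e^{-C\beta n}$. Choose first $\beta$ and then
$\eps$ small, and put $T=T_1+1$.
\end{proof}

Suppose now that each line of $Y$ satisfies the drift bound
$Q2^{-k}\leq-\alpha2^{-k}+C_0$ with $\alpha,C_0>0$, as it does in any confining
field. Put $R=(1+C_0/\alpha)/(1-e^{-\alpha})$.

\begin{Lem}\label{L8}
Let $0<\theta<c$ and $T\geq1$. Suppose that for all large $n$ there is a set
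$\mathcal G$ of phase vectors with the following properties.
\begin{enumerate}
\item[(i)] Bound (\ref{slip}) holds for all $t$ if $Y(0)=0$ and the phases
start in $\mathcal G$.
\item[(ii)] From every state with $X\geq Y$ and $W(Y)\leq R$, the following has
probability at least $e^{-\theta n}$: either $\zeta\leq T$, or at time $T$ we
have $\min X\geq1$ with the phases in $\mathcal G$.
\item[(iii)] From any state, the phases are in $\mathcal G$ at time $T$ with
probability at least $\frac12$.
\end{enumerate}
Then the original system is transient for all large $n$.
\end{Lem}

\begin{proof}
Start with $\min X=0$, $Y=0$ and phases in $\mathcal G$. Let $\tau$ be the
smaller of $\zeta$ and the first multiple of $T$ at which $\min X\geq1$ with the
phases in $\mathcal G$. Consider the quantity that equals
$W(Y)+(1+C_0/\alpha)e^{\theta n}$ before $\tau$ and $0$ afterwards. Its mean
falls by at least $1$ in each period that begins before $\tau$. This follows
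from the drift bound when $W>R$, and from (ii) otherwise. So
$E\tau\leq Ce^{\theta n}$. With $t=e^{(c+\theta)n/2}$,
\[
P(\tau=\zeta)\leq P(\tau>t)+P(\zeta\leq t)\leq Ce^{-(c-\theta)n/2}.
\]
Since $W(Y(t))-C_0t$ is a supermartingale, some line of $Y$ reaches level $-h$
by time $\tau$ with probability at most $n2^{-h}(1+C_0E\tau)$. So the greatest
depth reached by $X$ up to $\tau$ has second moment $O(n^2)$.

If $\tau=\zeta$, add periods of length $T$ until the phases are in
$\mathcal G$. By (iii), the number of down-rings in this extension also has
second moment $O(n^2)$. This completes one cycle. The gain in $\min X$ over the
cycle, truncated above at $1$, has mean $1-o(1)$ by the Cauchy--Schwarz
inequality.

Fix a large $n$ and repeat the cycle, shifting the levels each time. The
truncated gains have conditional means at least $\frac12$, and the gains and
depths have bounded conditional second moments. The strong law for martingale
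differences and the Borel--Cantelli lemma give $\min X(t)\to\infty$ almost
surely. The original system lies above $X$.
\end{proof}

\subsection{Proofs of the two theorems}

\begin{proof}[Proof of Theorem \ref{T5}]
Let $\lambda_0$ be as in Lemma \ref{L7}. Fix
$\lambda_1\in(\lambda_-,\lambda_0)$, and run $Y$ at rate $\lambda_1$ in a lower
barrier shifted as in Lemma \ref{L6}. This fixes $c$ and the constant $R$ of
Lemma \ref{L8}. Apply Lemma \ref{L7} with $\theta=c/2$ and
$\eps<\lambda_0-\lambda_1$. Then apply Lemma \ref{L8}, with $\mathcal G$ the set
of all phase vectors. We obtain transience at $\lambda_0-\eps$, and by
monotonicity at all larger rates. This proves the transience claims in (a) and
(b).

Now let $\lambda_0\leq\lambda_-$ and $\lambda_0<\lambda_+$. Use the mirror
images of these arguments, with upper barriers, $W=n^{-1}\sum2^{y_i}$ and
$\lambda'=\lambda_0-\eps$. A stalled ladder would now give a lower barrier at
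$\lambda_0$, which is again impossible. For large $n$ and
$\lambda=\lambda_0+\eps$, we obtain a stopping time $\tau$ of the clocks and
phases with $E\tau<\infty$. The free system started at $0$, with any phases,
satisfies $E\max(\max_iX_i(\tau),-1)\leq-\frac12$.

Fix such an $n$, and let the original system have longest line $h$. It lies
below the system started with all lines at $h$. The latter agrees with the free
system until there have been $h$ down-rings. The total number of rings up to
$\tau$ is integrable, and it bounds the change in the longest line. By
dominated convergence, for large $h$ the longest line falls by at least
$\frac14$ in mean over the cycle. Foster's criterion for cycles of bounded mean
length gives positive recurrence. Smaller rates follow by monotonicity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T6}]
Take a fast phase with service rate $100$ and a slow phase with rate $\mu_0$.
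Slow lines turn fast at rate $\nu$, and fast lines turn slow at rate $99\nu$.
Then $A>1$. Choose $t_1$ with $e^{-\lambda t_1/3}\leq0.01$, and then
$\mu_0<\lambda$ with $2\mu_0t_1\leq0.01$. By Theorem \ref{T4}(b),
$\lambda_+>1$ for all large $d$ and $f$ and every $\nu$. Fix such a $d$. We
shall choose $f$ large and then $\nu$ small.

Run $Y$ at rate $\lambda$ in the field with $\sigma_k=1-1/d$ for $k<0$,
$\sigma_0=\frac12$, and $\sigma_k=0$ for $k>0$. Then $a_k\geq\frac13$ and
$b_k\leq f2^{1-f}$ for $k<0$, and $b_0\leq2$. For large $f$ the drift bound
holds, with $\alpha$, $C_0$ and $R$ independent of $\nu$. Let $\mathcal G$ be
the set where at least $90\%$ of the lines are slow. We verify Lemma \ref{L8}
with $c=\frac15$ and $\theta=\frac1{10}$.

For (i), comparison with an M/M/1 queue shows that a line started at $0$ is
below $-1$ at a given time with probability at most
$\chi=300f2^{1-f}/\lambda$. Choose $f$ so that $\chi\leq0.01$ and
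$2\chi^{1/(2d)}\leq e^{-1}$. The levels $k<0$ then contribute at most
$2^n\chi^{n/(2d)}\leq e^{-n}$ to $P(B_t)$.

Next require $\nu t_1\leq0.01$, and consider a line that starts slow. At time
$(t-t_1)^+$ it is slow and at level $-1$ or above with probability at least
$0.98$. With probability at least $0.97$ it then keeps its phase, makes no
down-step from a level $k\leq0$, and has reached level $0$ by time $t$. So
$E\hat s_0(Y(t))\geq0.9\cdot0.95>0.85$. By Hoeffding's inequality, level $0$
contributes at most $e^{-0.24n}$ to $P(B_t)$. Now (\ref{slip0}) gives (i).

For (ii), take $T_0$ such that, from any initial phase, a line is slow with
probability at least $0.98$ at every time $t\geq T_0$. The lines of $Y$ are
independent. So, by Markov's inequality, with probability at least
$\frac12(0.98)^n$ all are slow at time $T_0$ and $W(Y)\leq3(R+C_0/\alpha)$.
Unless $\zeta\leq T_0$, the same bound holds for $W(X)$.

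The one-phase model with service rate $\mu_0$ has
$\lambda_-=\lambda_+=\mu_0<\lambda$. By Lemma \ref{L7}, from such a state it has
$\min X\geq1$ after a time $T'$ with probability at least $e^{-n/100}$. Here
$T'$ does not depend on $\nu$, so we may require $\nu T'\leq0.01$. Then no phase
changes during that time with probability at least $e^{-n/100}$. The product of
the three probabilities exceeds $e^{-n/10}$ for large $n$. This gives (ii) with
$T=T_0+T'$, and (iii) follows from the choice of $T_0$.
\end{proof}

\begin{Rem}
Theorems \ref{T2} and \ref{T3} concern the mean-field fixed points. We have not
shown that the stability boundary of the finite system converges as
$n\to\infty$, nor found which fixed point its stationary law selects. It is also
open whether the fixed point is always unique below $\lambda_-$.
\end{Rem}

\begin{thebibliography}{99}

\bibitem{AR} P. Agarwal and K. Ramanan (2020). Invariant states of hydrodynamic
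limits of randomized load balancing networks. arXiv:2008.08510.

\bibitem{AD} M. Alanyali and M. Dashouk (2011). Occupancy distributions of
homogeneous queueing systems under opportunistic scheduling. \emph{IEEE Trans.
Inform. Theory} 57.

\bibitem{AAD} L. Andreis, A. Asselah and P. Dai Pra (2019). Ergodicity of a
system of interacting random walks with asymmetric interaction. \emph{Ann. Inst.
H. Poincar\'e Probab. Statist.} 55.

\bibitem{BMP} C. Bordenave, D. McDonald and A. Prouti\`ere (2012). Asymptotic
stability region of slotted Aloha. \emph{IEEE Trans. Inform. Theory} 58.

\bibitem{BLP} M. Bramson, Y. Lu and B. Prabhakar (2012). Asymptotic independence
of queues under randomized load balancing. \emph{Queueing Systems} 71.

\bibitem{DH} E.N. Dancer and P. Hess (1991). Stability of fixed points for
order-preserving discrete-time dynamical systems. \emph{J. Reine Angew. Math.}
419.

\bibitem{DS} A.B. Dieker and T. Suk (2015). Randomized longest-queue-first
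scheduling for large-scale buffered systems. \emph{Adv. Appl. Probab.} 47.

\bibitem{HaM} M. Hairer and J.C. Mattingly (2011). Yet another look at Harris'
ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis,
Random Fields and Applications VI}, Birkh\"auser.

\bibitem{HV} T. Hellemans and B. Van Houdt (2021). Mean waiting time in
large-scale and critically loaded power of $d$ load balancing systems.
\emph{Proc. ACM Meas. Anal. Comput. Syst.} 5.

\bibitem{HM} A. Hoffman and J. Mallet-Paret (2010). Universality of
crystallographic pinning. \emph{J. Dynam. Differential Equations} 22.

\bibitem{Kal} E.Yu. Kalimulina (2026). Critical heavy traffic and diffusion
limits for shortest-of-$d$ dynamic routing. arXiv:2611.22569.

\bibitem{Kee} J.P. Keener (1987). Propagation and its failure in coupled systems
of discrete excitable cells. \emph{SIAM J. Appl. Math.} 47.

\bibitem{Li} Q.L. Li (2011). Super-exponential solution in Markovian supermarket
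models: framework and challenge. arXiv:1106.0787.

\bibitem{LL} Q.L. Li and J.C.S. Lui (2014). Block-structured supermarket models.
arXiv:1406.0285.

\bibitem{Mit} M. Mitzenmacher (1996). \emph{The Power of Two Choices in
Randomized Load Balancing}. PhD thesis, University of California, Berkeley.

\bibitem{Sto} A.L. Stolyar (2022). Parallel server systems with
cancel-on-completion redundancy. \emph{Stochastic Systems} 12.

\bibitem{TX} J.N. Tsitsiklis and K. Xu (2012). On the power of (even a little)
resource pooling. \emph{Stochastic Systems} 2.

\bibitem{VH} B. Van Houdt (2018). Global attraction of ODE-based mean field
models with hyperexponential job sizes. arXiv:1811.05239.

\bibitem{VDK} N.D. Vvedenskaya, R.L. Dobrushin and F.I. Karpelevich (1996).
Queueing system with selection of the shortest of two queues: an asymptotic
approach. \emph{Problems Inform. Transmission} 32.

\end{thebibliography}

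\end{document}
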